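# Two Curves, One Surface: The Data–Memory Law for Every Autoregressive Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one predictor be economical with both data and learned memory? Let $R(n)$ be the minimax excess cross-entropy from $n$ documents with unlimited memory. Let $D(B)$ be the minimax excess loss of a $B$-bit model chosen with full knowledge of the source, and let $R(n,B)$ be the minimax loss under both limits. Yang and Li proved $R(n,B)\asymp R(n)+D(B)$ for a source built from separate bounded logits with known frequencies. We prove a joint law for **every** family of sources:
$$
\max\{R(n),D(B)\}\le R(n,B),\qquad R(C_\eta n,C_\eta B)\le(1+\eta)\max\{R(n),D(B),16^{-B}\}.
$$
The constant $C_\eta$ depends on $\eta$ alone. Nothing is assumed about vocabulary, document length, dependence within documents, or likelihood ratios. If a constant factor in loss is allowed, an arbitrarily small fraction of spare data and memory suffices. Spare data are necessary, and we determine the order of their effect. The law fails when prompts of unknown distribution are read but not scored. Further results give an oracle inequality for each individual source, compress any learning algorithm to the area under its learning curve, and recover the whole surface from a power-law learning curve.

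## 1 Introduction

Scaling studies commonly fit loss as a sum of one term for limited data and one for limited model size (Rosenfeld et al., 2020; Hoffmann et al., 2022). This form contains a strong claim. If some learner reaches a given loss from $n$ documents, and some $B$-bit model also reaches it, then one learner should reach about that loss using about $n$ documents and $B$ bits. Is this a property of special sources or of cross-entropy prediction itself?

Yang and Li (2026) prove the claim for a retrieval source with bounded logits and public query frequencies. Their learner estimates the logits and then quantizes them. The two errors add because excess loss in that model is comparable to a squared distance.

For general documents this argument is unavailable. Kullback–Leibler (KL) divergence has no triangle inequality, and even bounded token logits allow likelihood ratios exponential in document length. There is a real obstruction as well. An uncertain learner protects itself by mixing all the explanations that fit its sample. Each explanation may have a short description while the mixture has none, and committing to one explanation can be arbitrarily costly.

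We show that spare data remove this obstruction. The encoder draws one plausible source from a posterior. The decoder averages the predictions that a good learner would make on synthetic data from that source. If the good learner needs $n$ documents and the encoder sees $N>n$, the expected loss grows by at most $N/(N-n)$. We then turn the posterior draw into a fixed-length index into a deterministic codebook.

- **A joint law for all sources.** The sample and memory requirements for a target loss can be met together, up to universal factors (Theorem 3.1).
- **The limits of the law.** It is false without spare data and false for unscored prompts (Theorem 3.2 and Proposition 3.3).
- **Memory from the learning curve.** The area under any algorithm's learning curve bounds the memory needed to match it. A learning curve $n^{-\alpha}$ with $0<\alpha<1$ forces the surface $n^{-\alpha}+B^{-\alpha/(1-\alpha)}$ (Section 4).

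The results are information-theoretic. As in Yang and Li's minimax problem, computation is unrestricted and only the final state is counted.

## 2 Related Work

**Scaling laws.** Frequency-ranked models of knowledge produce power laws in data and model size (Hutter, 2021; Michaud et al., 2023). Dębowski (2025) derives lower bounds with the exponents of Corollary 4.3 from an entropy-growth hypothesis. Our concern is attainability by a single learner, without a structural model of the source.

**Finite-rate learning.** Zhu and Lafferty (2014) solve quantized estimation of Gaussian means. Hafez-Kolahi et al. (2021) compare Bayesian encoders that see the parameter with encoders that see only data. Jeon, Zhu and Van Roy (2022) bracket cumulative Bayesian log loss by a rate–distortion function whose encoder sees the source. Brown et al. (2021) show that near-optimal accuracy can require memorizing individual examples. Theorem 3.2 uses a similar effect.

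**Density estimation.** Minimum description length selects a short model, with guarantees in Hellinger distance (Barron and Cover, 1991). Mixture estimators control KL risk but are not designed for a bit budget (Yang and Barron, 1999; Compton et al., 2026). Passing between the two losses requires a comparison between them, which can be hard to establish even for one class (Jia, Polyanskiy and Wu, 2023). We use no such comparison.

**Learning curves as description lengths.** Finzi et al. (2026) estimate model information by an area under the training curve, and note that the estimate is heuristic. Qiu et al. (2026) construct codes from self-generated training data. Corollary 4.2 guarantees length and test loss together, with area measured above the source entropy.

**Table 1: The nearest results and what they control.**

| Study | Sources | State and loss | Conclusion |
|---|---|---|---|
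| Barron and Cover (1991) | General | Short code; Hellinger | Resolvability bound |
| Yang and Barron (1999) | General | Unrestricted state; KL | Covering bound on risk |
| Zhu and Lafferty (2014) | Gaussian means | $B$ bits; squared error | Sharp joint law |
| Jeon et al. (2022) | General, Bayesian | Encoder knows the source; KL | Bounds on cumulative loss |
| Yang and Li (2026) | Bounded logit table | $B$ bits learned from data; KL | Additive joint law |
| This paper | Every family | $B$ bits learned from data; KL | Joint law, with optimal order in the data slack |

## 3 The Data–Memory Surface: A General Law and Its Limits

### Problem setup

**Sources and loss.** A *document* is a point of a standard Borel space, such as a token string of any length. A *source* $P$ and a *predictor* $Q$ are distributions on documents. The excess cross-entropy is $\mathrm{KL}(P\|Q)$, in nats. For token strings this is the excess next-token loss summed over the document. Training documents are independent draws from an unknown member of a family $\mathcal P$.

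**Learned state.** An $(n,B)$-learner has fixed predictors $Q_1,\dots,Q_{2^B}$ and an encoder that maps $X^n=(X_1,\dots,X_n)$ to an index $S$. The encoder may use private randomness, but the decoder receives only $S$. Define
$$
R(n,B)=\inf_{(n,B)\text{-learners}}\ \sup_{P\in\mathcal P}\mathbb E_P\,\mathrm{KL}(P\|Q_S).
$$

**The single-resource curves.** An unrestricted learner is a measurable map $x\mapsto A_x$ from data to predictors. Put
$$
R(n)=\inf_A\sup_{P\in\mathcal P}\mathbb E_P\,\mathrm{KL}(P\|A_{X^n}),\qquad
D(B)=\inf_{Q_1,\dots,Q_{2^B}}\ \sup_{P\in\mathcal P}\ \min_j\mathrm{KL}(P\|Q_j).
$$
The definitions and convexity of KL give $R(n,B)\ge\max\{R(n),D(B)\}$. Yang and Li's value problem is the case where a document is a coordinate followed by its binary target.

Throughout, $C$ and $c$ are positive absolute constants that may change between lines. Subscripts show any further dependence.

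### 3.1 Two Curves Control the Surface

**Theorem 3.1 (Data–memory law).** *For every family $\mathcal P$, all integers $n,B\ge1$, and all $\eta,\zeta\in(0,1]$,*
$$
R\big(\lceil Cn/\eta\rceil,\lceil CB/\eta^{8}\rceil\big)\le(1+\eta)\max\{R(n),D(B),16^{-B}\},\tag{a}
$$
$$
R\big(\lceil(1+\eta)n\rceil,\lceil(1+\zeta)B\rceil\big)\le\frac{C_\zeta}{\eta}\big\{R(n)+D(B)+2^{-c\zeta B}\big\}.\tag{b}
$$

Part (a) nearly preserves the loss, and part (b) nearly preserves the resources. The floor $16^{-B}$ decays faster than the error of quantizing one scalar. Indeed, if $\mathcal P$ is connected with diameter $\Delta$ in total variation, Pinsker's inequality gives $D(B)\ge\Delta^24^{-B}/2$.

Suppose both curves are positive and finite, and each falls by at most a constant factor when its argument doubles. Then the slack can be absorbed, and
$$
R(n,B)\asymp R(n)+D(B).
$$

### 3.2 Why Spare Data and Scored Prompts Are Necessary

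A family of at most $2^B$ sources has $D(B)=0$. One might expect a large multiple of $B$ bits to be as good as unlimited memory for such a family. This is false.

**Theorem 3.2 (The price of little spare data).** *Fix integers $k\ge1$ and $N\ge n\ge1$. Let $\Gamma(n,N)$ be the supremum of $R(N,kB)/R(n)$ over all $B$ and all families of at most $2^B$ sources with $R(n)>0$. Then*
$$
\Gamma(n,n)=\infty,\qquad\Gamma(n,n+1)=n+1,\qquad
\frac{N}{e(N-n)}\le\Gamma(n,N)\le\frac N{N-n}\quad(N>n).
$$

In the lower-bound examples, $R(n)$ is arbitrarily large. The factor $1/\eta$ in Theorem 3.1(b) is therefore optimal, and the additive formula without slack has no universal constant.

Now let a document consist of a prompt and a response. Suppose that only the conditional KL divergence of the response is charged, and define the three risks accordingly.

**Proposition 3.3 (Unscored prompts break the law).** *For every integer $k\ge1$ and every $M>0$, there are a finite family and budgets $n,B$ for which the response-only risks satisfy*
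$$
D(B)=0,\qquad R(n)\le\log(4k),\qquad R(kn,kB)\ge M.
$$

Unscored prompts can carry a long, useful hint whose length never enters $D(B)$.

## 4 Individual Sources, Learning Curves, and Exponents

The next result needs no source family. Its dictionary could be all $B$-bit weight settings of an architecture.

**Theorem 4.1 (Finite-state oracle inequality).** *Let $Q_1,\dots,Q_{2^B}$ be any predictors, with $n,B\ge1$ and $\eta\in(0,1]$. There is a learner using $n$ documents and at most $C_\eta(B+\log n)$ bits whose output $\widehat Q$ satisfies, for every source $P$,*
$$
\mathbb E_P\,\mathrm{KL}(P\|\widehat Q)\le(1+\eta)\min_j\mathrm{KL}(P\|Q_j)+C_\eta\frac Bn.
$$

For an arbitrary learning algorithm, let $\rho_t(P)$ be its expected excess loss after $t$ documents from $P$.

**Corollary 4.2 (Area bounds memory).** *Fix an algorithm, $n\ge1$, $\Lambda,\varepsilon>0$, and $\eta\in(0,1]$. There is a learner using at most $C_\eta n$ documents and*
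$$
C_\eta\{\Lambda+\log(2+1/\varepsilon)\}
$$
*bits that has risk at most $(1+\eta)\varepsilon$ on every source with $\rho_n(P)\le\varepsilon$ and $\sum_{t=0}^{n-1}\rho_t(P)\le\Lambda$.*

The size of the original model plays no role.

**Corollary 4.3 (One exponent determines the surface).** *If $R(0)<\infty$ and $R(n)\asymp n^{-\alpha}$ for some $0<\alpha<1$, then for $n,B\ge1$,*
$$
R(n,B)\asymp n^{-\alpha}+B^{-\alpha/(1-\alpha)}.
$$

Thus $B\asymp n^{1-\alpha}$ bits are necessary and sufficient to attain the rate of $n$ documents. With $\alpha=\chi/(1+\chi)$, this is Yang and Li's power-law surface, now for every family with that learning curve.

## 5 Constructing the Finite-State Predictor

**Resampling replaces the triangle inequality.** For a learner $A$ on $n$ documents, define
$$
\bar A_{P'}=\mathbb E_{X^n\sim (P')^{\otimes n}}A_{X^n}.
$$

**Lemma 5.1 (Resampling inequality).** *Let $N>n\ge1$, and let $P,P'$ be random sources taking finitely many values. Suppose $X^N$ has law $P^{\otimes N}$ given $P$, and law $(P')^{\otimes N}$ given $P'$. Then*
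$$
\mathbb E\,\mathrm{KL}(P\|\bar A_{P'})\le\frac N{N-n}\,\mathbb E\,\mathrm{KL}(P\|A_{X^n}).
$$

The hypothesis holds when $P$ comes from a prior and $P'$ is a posterior draw. The bound applies even if $\mathrm{KL}(P\|P')$ is infinite.

**Limiting the information in the output.** A *rule* maps data $x$ to a sub-probability distribution $\nu_x$ on a finite set of predictors. It answers with a draw from $\nu_x$ and abstains with the remaining probability. It has *width* $K$ if one measure of mass at most $K$ dominates every $\nu_x$. A mixture of rules of width $K$ has width $K$. If a procedure takes its answer from one of several rules, their widths add.

Write $f(P)$ for a rule's abstention probability and $\ell(P)$ for its expected loss, counting abstention as zero. In the next two statements, fix a dictionary $Q_1,\dots,Q_{2^B}$ with $B\ge1$, and put
$$
\delta(P)=\min_j\mathrm{KL}(P\|Q_j).
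$$
Let $\mathcal P$ be a finite family on which $\delta$ is finite.

**Lemma 5.2 (Compression with abstention).** *Let $A$ use $n\ge1$ documents and have finite risk $\rho(P)$ on $\mathcal P$. For $N>n$ and $s,v,\xi>0$, some rule on $N$ documents has width $2^Be^{s+1}$ and satisfies*
$$
\ell(P)+vf(P)\le\frac N{N-n}\rho(P)+\frac{vN}{s}\delta(P)+\xi\qquad(P\in\mathcal P).
$$

After an abstention, we try again with a smaller sample, which carries less information.

**Proposition 5.3 (Removing abstention).** *For $n\ge1$, $s>0$, and $\eta\in(0,1/4]$, some rule on $n$ documents never abstains, has width $(2+\log_2n)2^Be^{s+1}$, and satisfies*
$$
\ell(P)\le\Big(1+C\eta+\frac{CB}{\eta^3s}\Big)\delta(P)+\frac{CB}{\eta^4n}\qquad(P\in\mathcal P).
$$

**From width to bits.** The last step produces a deterministic codebook whose size does not depend on the document space.

**Lemma 5.4 (Rounding).** *Let $(Q_\omega)$ be a measurable family of predictors with densities relative to a common probability measure, and let $\mu$ be a distribution on $\omega$. Let $K\ge4$, $a>0$, and $\gamma\in(0,1/2]$. There is a list of at most $2^b$ predictors, with*
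$$
b\le(1+3a)\log_2K+C(1+a)\log\frac{\log K}{\gamma},
$$
*such that for every distribution $\nu\le K\mu$, some listed $Q$ satisfies*
$$
\mathrm{KL}(P\|Q)\le\Big(1+\frac1a\Big)\Big\{\int\mathrm{KL}(P\|Q_\omega)\,\nu(d\omega)+5\gamma\Big\}\qquad\text{for all }P.
$$

The choice of $Q$ depends only on $\nu$, so an encoder can make it without knowing $P$.

## 6 Conclusion

When every token is scored, data and learned memory act as separate bottlenecks for every source family. Their individual requirements can be met together, up to universal factors. The mechanism is that, with spare data, the uncertainty a learner needs can be regenerated from one posterior draw. Without spare data, or with unscored prompts, that uncertainty may have to be stored at arbitrarily greater cost.

# APPENDIX

## A Scope, Borrowed Ideas, and Open Questions

**What is counted.** The codebook may depend on the family and the budgets, and its storage is not charged. The encoder comes from minimax and compactness arguments. We claim no bound on running time or on working memory during training.

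**Borrowed ideas.** Lemma 5.1 rests on Finner's inequality and is closely related to superadditivity of mutual information for independent inputs. Lemma 5.4 uses Newman's (1991) method of sampling a codebook and Zhang's (2002) method of covering by online updates. The change of measure in the proof of Corollary 4.2 is the generalized Fano argument, as in Chen et al. (2024).

**Open questions.** We do not know whether Theorem 3.1(b) needs its memory slack, or whether Theorem 4.1 can have leading constant one. The exponent of $\eta$ in the memory budget of Theorem 3.1(a) has not been optimized.

## B Proofs for the Construction

In each application, all relevant sources have densities relative to one probability measure $Q_0$. Given a dictionary, we take $Q_0$ to be its uniform mixture, so that $\mathrm{KL}(P\|Q_0)\le\delta(P)+B$. Replacing a predictor's singular part by the same mass of $Q_0$ cannot increase its loss on these sources. We therefore assume that all predictors have jointly measurable densities, written in lower case.

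We use the progressive mixture bound (Yang and Barron, 1999). Put a uniform prior on the dictionary and average the Bayes predictors after $0,1,\dots,t$ documents. By the chain rule and convexity, this learner has risk at most
$$
\delta(P)+\frac{B\log2}{t+1}.\tag{1}
$$

### B.1 Proof of Lemma 5.1

Assume the right side is finite. Let $I_1,\dots,I_N$ be the cyclic windows of length $n$ in $\{1,\dots,N\}$. Let $a_i$ be the density that $A$ outputs on window $I_i$, and let $\bar a$ be the density of $\bar A_{P'}$.

Finner's (1992) inequality states the following. If nonnegative functions $F_i$ of independent variables are such that each variable enters exactly $n$ of them, then $\mathbb E\prod_iF_i^{1/n}\le\prod_i(\mathbb EF_i)^{1/n}$. Conditionally on $P'$, it gives
$$
\mathbb E\Big[\prod_ia_i(y)^{1/n}\,\Big|\,P'\Big]\le\bar a(y)^{N/n}.
$$
Define $w=\bar a^{\,1-N/n}\prod_ia_i^{1/n}$ where $\bar a>0$, and $w=0$ elsewhere. Then $W=\int w\,dQ_0$ satisfies $\mathbb EW\le1$.

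Almost surely, each $a_i$ vanishes almost everywhere on $\{\bar a=0\}$. So does $p$, because $\mathrm{KL}(P\|a_i)$ is finite. Hence, $P$-almost everywhere,
$$
\Big(\frac Nn-1\Big)\log\frac p{\bar a}=\frac1n\sum_{i=1}^N\log\frac p{a_i}+\log\frac wp.
$$
Integrate against $P$ and use $\log u\le u-1$:
$$
\Big(\frac Nn-1\Big)\mathrm{KL}(P\|\bar a)\le\frac1n\sum_{i=1}^N\mathrm{KL}(P\|a_i)+W-1.
$$
Given $P$, every window has law $P^{\otimes n}$. Taking expectations proves the lemma. ∎

### B.2 Proof of Lemma 5.2

**A rule for one prior.** Fix a prior $\pi$ of full support on $\mathcal P$. Assign each $P$ to a cell $j(P)$ attaining $\delta(P)$. For each nonempty cell, let $M_j=\sum_P\pi(P\mid j)P^{\otimes N}$.

Given data $x$, draw $P'$ from the posterior and put $j=j(P')$. Answer $\bar A_{P'}$ if
$$
(p')^{\otimes N}(x)\le e^{s+1}m_j(x),
$$
and abstain otherwise. Also abstain on data of zero marginal density.

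The posterior probability of $P'$ is at most $\pi(P'\mid j)(p')^{\otimes N}(x)/m_j(x)$. So $P'$ is drawn and accepted with probability at most $e^{s+1}\pi(P'\mid j)$. Summing over $P'$ gives width $2^Be^{s+1}$.

For any densities $p,m$, the function $p\log(p/m)-p+m$ is nonnegative, and it is at least $sp$ where $p>e^{s+1}m$. That event therefore has $p$-probability at most $\mathrm{KL}(p\|m)/s$. Since $(P',X^N)$ and $(P,X^N)$ have the same law,
$$
\mathbb E_\pi f(P)\le\frac1s\,\mathbb E_\pi\mathrm{KL}(P^{\otimes N}\|M_{j(P)})\le\frac Ns\,\mathbb E_\pi\delta(P).
$$
The second inequality holds because $M_j$ minimizes the average divergence within its cell, and $Q_j^{\otimes N}$ is a competitor.

Lemma 5.1 and nonnegativity of the loss give $\mathbb E_\pi\ell\le\frac N{N-n}\mathbb E_\pi\rho$. Thus the vector
$$
z(P)=\ell(P)+vf(P)-\frac N{N-n}\rho(P)-\frac{vN}s\delta(P)
$$
is finite and satisfies $\mathbb E_\pi z\le0$.

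**One rule for all sources.** The finite vectors $z$ of rules with this width form a nonempty convex set $Z$, bounded below coordinatewise. Suppose no member has all coordinates below $\xi$. Separating $Z$ from that open orthant gives a prior with $\mathbb E_\pi z\ge\xi$ throughout $Z$. Because $Z$ is bounded below, a small perturbation gives a full-support prior with $\mathbb E_\pi z>0$ throughout $Z$. This contradicts the first part. ∎

### B.3 Proof of Proposition 5.3

**One level.** Put
$$
k=\lceil1/\eta\rceil+1\le2/\eta,\qquad\kappa=\frac k{k-1}\le1+\eta,\qquad\lambda=64/\eta^2.
$$
Apply Lemma 5.2 to learner (1), with $N=kt$ and $v=\lambda B/t$. The gap between $B\log2/(t+1)$ and $B/t$ absorbs $\xi$. Writing $\delta=\delta(P)$, we obtain a rule $\mathcal A_t$ with
$$
\ell_t+\frac{\lambda B}tf_t\le\kappa\Big(\delta+\frac Bt\Big)+\frac{\lambda kB}s\delta.\tag{2}
$$
Call $t$ *good for $P$* if $t\delta\le G:=\min\{B/\eta,\ \eta s/(16k)\}$. For good $t$, inequality (2) gives
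$$
f_t\le\frac\kappa\lambda\Big(\frac{t\delta}B+1\Big)+\frac{kt\delta}s\le\frac\eta8.\tag{3}
$$

**The procedure.** If $n<24/\eta^4$, output $Q_0$. Its loss is at most $\delta+B$, which meets the claim. Otherwise let $J$ be the largest integer with $24\cdot2^J\le\eta^4n$. Put $t_j=2^{J-j}$ and $m_j=\lceil(j+1)/\eta^3\rceil$. For $j=0,\dots,J$, do the following, always on fresh documents.

1. Run $\mathcal A_{t_j}$ a total of $m_j$ times and discard the answers. The level *passes* if at most $\eta m_j$ runs abstain.
2. If the level passes, run $\mathcal A_{t_j}$ once more. If that run answers, output its answer and stop.

If no level stops, output $Q_0$. The number of documents used is at most $\sum_j(m_j+1)kt_j\le24\cdot2^J/\eta^4\le n$. The output comes from one of $J+1$ runs or is $Q_0$, which gives the stated width.

**Its risk.** Fix $P$. Let $w_j$ be the probability of reaching level $j$, where level $J+1$ means outputting $Q_0$. Let $u_j$ be the conditional probability that level $j$ passes. By independence,
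$$
\ell(P)\le\sum_{j\le J}w_ju_j\ell_{t_j}+w_{J+1}(\delta+B),\qquad w_j-w_{j+1}=w_ju_j(1-f_{t_j}).
$$
If $f_{t_j}\le2\eta$, then $w_ju_j\le(w_j-w_{j+1})/(1-2\eta)$. Otherwise Hoeffding's inequality gives $u_j\le e^{-2\eta^2m_j}\le e^{-2(j+1)/\eta}$. Summing both cases yields
$$
\sum_{j\le J}w_ju_j+w_{J+1}\le1+5\eta.
$$
With $t_{J+1}=1/2$, inequality (2) now gives
$$
\ell(P)\le(1+5\eta)\Big(\kappa+\frac{\lambda kB}s\Big)\delta+2B\sum_{j\le J+1}\frac{w_j}{t_j}.\tag{4}
$$

At a good level, (3) and Markov's inequality give $w_{j+1}\le w_j/4$. Let $j_*$ be the first good level, or $J+1$ if there is none. All later levels are good, and $t_{j_*}\ge\min\{t_0,G/(2\delta)\}$. Summing a geometric series on each side of $j_*$ gives
$$
\sum_j\frac{w_j}{t_j}\le\frac3{t_{j_*}}\le\frac3{t_0}+\frac{6\delta}G.
$$
Finally, $t_0\ge\eta^4n/48$, $\lambda k\le128/\eta^3$, and $B/G\le\eta+32B/(\eta^2s)$. Substituting these into (4) completes the proof. ∎

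### B.4 Proof of Lemma 5.4

In this proof, densities and integrals over documents are relative to $\bar Q=\int Q_\omega\,d\mu$. By domination and Fubini's theorem, $Q_\omega\ll\bar Q$ for $\mu$-almost every $\omega$. We may therefore assume $P\ll\bar Q$, since otherwise the claimed bound is infinite. Put
$$
f_\omega=(1-\gamma)q_\omega+\gamma,\qquad h_\omega=\log\min\{f_\omega,K/\gamma\},\qquad H=\log(K/\gamma).
$$
Then $|h_\omega|\le H$, and $\int f_\omega(y)\,d\mu=1$ for almost every $y$.

For $\nu\le K\mu$, define $g_\nu=\exp\int h_\omega\,d\nu$. Jensen's inequality gives $\gamma\le g_\nu\le\int f_\omega\,d\nu\le K$ and $\int g_\nu\le1$. Since $\log f_\omega-h_\omega\le\gamma f_\omega/K$ and $-\log(1-\gamma)\le2\gamma$,
$$
\int p\log\frac p{g_\nu}\le\int\mathrm{KL}(P\|Q_\omega)\,d\nu+3\gamma.
$$
Define $\chi(g,q)=\int g^{1+a}q^{-a}$. Another use of Jensen's inequality gives
$$
a\,\mathrm{KL}(p\|q)\le(1+a)\int p\log\frac pg+\log\chi(g,q).
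$$
It therefore suffices to find a list in which every $g_\nu$ has some $q$ with $\chi(g_\nu,q)\le e^{2\gamma}$.

**Step 1: random candidates.** Draw $\omega\sim\mu$, and then draw $Y_1,Y_2,\dots$ independently from $f_\omega$. Let $\hat q_t\ge\gamma$ be the predictive density of $Y_{t+1}$ given $Y_1,\dots,Y_t$. Fix $g=g_\nu$. Since $\mu\ge\nu/K$, Jensen's inequality gives
$$
\prod_{i<t}\hat q_i(Y_{i+1})=\int\prod_{i=1}^tf_\omega(Y_i)\,d\mu\ge\frac1K\prod_{i=1}^tg(Y_i).
$$
The process
$$
Z_t=\prod_{i<t}\frac{\big(g(Y_{i+1})/\hat q_i(Y_{i+1})\big)^{1+a}}{\chi(g,\hat q_i)}
$$
is a martingale of mean one. Let $\tau$ be the first $t\ge0$ with $\chi(g,\hat q_t)\le e^\gamma$, and let $T=\lceil\gamma^{-1}\log(2K^{1+a})\rceil$. Then $Z_{\tau\wedge T}\le K^{1+a}e^{-\gamma(\tau\wedge T)}$. Optional stopping gives $1\le K^{1+a}\Pr(\tau<T)+1/2$, so
$$
\Pr\big\{\chi(g,\hat q_t)\le e^\gamma\text{ for some }t<T\big\}\ge\frac1{2K^{1+a}}.\tag{5}
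$$

**Step 2: a net.** Put $r=\gamma(\gamma/K)^a/(1+a)$. For two functions $g,g'$ of the form $g_\nu$ and any $q\ge\gamma$, the mean value theorem gives
$$
\|g-g'\|_1\le r\quad\Longrightarrow\quad|\chi(g,q)-\chi(g',q)|\le\gamma.\tag{6}
$$

Suppose $g_1,\dots,g_m$ are of this form and are pairwise more than $r$ apart in $L^1$. By Hoeffding's inequality, there are $M=\lceil4K^2r^{-2}\log(2m)\rceil$ points whose empirical measure preserves all their norms and pairwise distances to within $r/2$.

For $i\ne j$, we then have $|\log g_i-\log g_j|>r/8$ at one of these points. Otherwise $|g_i-g_j|\le(r/8)(g_i+g_j)$ at every point, and the empirical distance would be at most $3r/8$.

We now encode each $g_\nu$ on these points. Put $\Delta=r/16$ and $\nu_0=\mu$. While some point $y$ and sign $\sigma$ satisfy $\sigma\int h_\omega(y)\,d(\nu-\nu_i)>\Delta$, update
$$
d\nu_{i+1}\propto\exp\big(\sigma\Delta h_\omega(y)/H^2\big)\,d\nu_i.
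$$
By Hoeffding's lemma, each update lowers $\mathrm{KL}(\nu\|\nu_i)$ by at least $\Delta^2/(2H^2)$. The initial divergence is at most $\log K\le H$, so there are at most $u=512H^3/r^2$ updates.

The sequence of points and signs determines $\log g_\nu$ to within $\Delta$ at all $M$ points. Distinct $g_i$ therefore have distinct sequences, and $m\le(2M+1)^u$. For $x=\log(2m)$, this implies
$$
x\le1+u\log(11K^2/r^2)+u\log x.
$$
Using $u\log x\le u\log(2u)+x/2$ and $\log(1/r)\le C(1+a)H$, we obtain
$$
\log(2m)\le C(1+a)H^4/r^2.
$$
A maximal separated set is thus an $r$-net whose size $m$ satisfies this bound.

**Step 3: the list.** Repeat Step 1 independently $\lceil2K^{1+a}(1+\log m)\rceil$ times, and keep every $\hat q_t$ with $t<T$. By (5) and a union bound, with positive probability every net element has a listed $q$ with $\chi\le e^\gamma$. Fix such a list.

By (6), every $g_\nu$ has a listed $q$ with $\chi\le e^\gamma+\gamma\le e^{2\gamma}$. The size of the list is at most
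$$
C(1+a)^4H^5K^{1+3a}\gamma^{-3-2a},
$$
which gives the bound on $b$. ∎

A rule of width $K$ that never abstains now becomes a $b$-bit learner. On data $x$, it outputs the first listed $q$ with $\chi(g_{\nu_x},q)\le e^{2\gamma}$. This choice is measurable in $x$.

### B.5 Passing to Infinite Families

**Lemma B.1.** *Let every $P\in\mathcal P$ have a density relative to $Q_0$, and let $\beta:\mathcal P\to[0,\infty)$. If each finite subfamily has an $(N,b)$-learner with risk at most $\beta(P)$ on its members, then so does $\mathcal P$.*

*Proof.* Represent codeword $j$ as $\phi_j^2$, where $\phi_j\ge0$ lies in the unit ball of $L^2(Q_0)$. This set is weakly compact. Represent the encoder by functions $e_j\ge0$ with $\sum_je_j=1$. These form a weak-* compact subset of $L^\infty(Q_0^{\otimes N})^{2^b}$. The risk is
$$
\sum_j\Big(\int e_j\,dP^{\otimes N}\Big)\int p\log\frac p{\phi_j^2}\,dQ_0.
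$$
The first factor is continuous and nonnegative. The second is nonnegative and convex in $\phi_j$, and it equals
$$
\int\Big(p\log\frac p{\phi_j^2}-p+\phi_j^2\Big)dQ_0+1-\|\phi_j\|_2^2.
$$
By Fatou's lemma it is lower semicontinuous in norm, and by convexity it is weakly lower semicontinuous.

The risk is therefore lower semicontinuous, with the convention $0\cdot\infty=0$. The sets on which the risk at $P$ is at most $\beta(P)$ are closed and have the finite intersection property, so they share a point. Adding $1-\|\phi_j\|_2^2$ to each $\phi_j^2$ gives probability densities and cannot increase the risk. ∎

## C Proofs of the Resource Laws

By Lemma B.1, it suffices to prove Theorems 3.1 and 4.1 on finite subfamilies, with budgets and bounds that do not depend on the subfamily. In Theorem 3.1 we may assume $D(B)<\infty$, which also gives $R(n)<\infty$.

### C.1 Proof of Theorem 3.1(a)

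We obtain the factor $1+C\eta$ for $\eta\le1/4$. Rescaling $\eta$ then gives the statement.

Let $\varepsilon=\max\{R(n),D(B),16^{-B}\}$. Choose a dictionary and an $n$-document learner $A$ with $\delta(P),\rho(P)\le(1+\eta)\varepsilon$ throughout $\mathcal P$.

*Case $n\ge B/(\eta^5\varepsilon)$.* Apply Proposition 5.3 to $\lceil B/(\eta^5\varepsilon)\rceil$ documents with $s=B/\eta^4$. The risk is at most $(1+C\eta)\varepsilon$.

*Case $n<B/(\eta^5\varepsilon)$.* Proposition 5.3 with $s=B/\eta^4$ gives a fallback rule on $n$ documents whose risk is at most $v=CB/(\eta^5n)$. Apply Lemma 5.2 to $A$ with this $v$ and
$$
N=(\lceil1/\eta\rceil+1)n,\qquad s=B/\eta^7,\qquad\xi=\eta\varepsilon.
$$
When that rule abstains, run the fallback on fresh documents. Since $vN/s\le C\eta$, the combined risk is at most
$$
\ell(P)+vf(P)\le(1+C\eta)\varepsilon.
$$

Both cases use at most $3n/\eta$ documents. Proposition 5.3 is applied to at most $\lceil B16^B/\eta^5\rceil$ documents, so the total width satisfies $\log K\le CB/\eta^7$.

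Apply Lemma 5.4 with $a=1/\eta$ and $\gamma=\eta16^{-B}\le\eta\varepsilon$. The resulting learner has at most $CB/\eta^8$ bits and risk at most $(1+C\eta)\varepsilon$. ∎

### C.2 Proof of Theorem 3.1(b)

Put $\gamma=2^{-c\zeta B}$, with $c\le1$ fixed below, and put $\varepsilon=D(B)+\gamma$ and $s=\zeta B/8$. Choose a dictionary with $\delta\le\varepsilon$ and an $n$-document learner $A$ with $\rho\le R(n)+\gamma$.

Proposition 5.3, with its accuracy parameter set to $1/4$, gives a rule on $m$ documents with risk at most
$$
C\varepsilon/\zeta+CB/(m+1).
$$
For $m=0$, the predictor $Q_0$ meets this bound.

If $n\ge B/\varepsilon$, use this rule with $m=\lceil B/\varepsilon\rceil$. Its risk is at most $C\varepsilon/\zeta$.

Otherwise let $d=\lceil\eta n\rceil$, and use the rule with $m=\lfloor d/2\rfloor$ as a fallback. Its risk is at most $v=CB/(\eta\zeta n)$. Apply Lemma 5.2 to $A$ with $N=n+\lceil d/2\rceil\le2n$ and $\xi=\gamma$. The combined rule uses $n+d$ documents. Since $N/(N-n)\le3/\eta$, its risk is at most
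$$
\frac3\eta R(n)+\frac{C\varepsilon}{\eta\zeta^2}.
$$

In both cases $m\le\lceil B/\gamma\rceil$, so $\log_2K\le(1+\zeta/4)B+C\log(2B)$. When $\gamma\le1/2$, apply Lemma 5.4 with $a=\zeta/20$. It adds $5\gamma$ to the risk and multiplies the result by $1+20/\zeta$. The number of bits is at most
$$
(1+\zeta/2)B+C\log(2B)+Cc\zeta B.
$$
Fix $c$ so that $Cc\le1/4$. For $B\ge B_0(\zeta)$, we then have $\gamma\le1/2$ and at most $(1+\zeta)B$ bits. For $B<B_0(\zeta)$, output $Q_0$, whose loss is at most $\varepsilon+B\le C_\zeta\varepsilon$. ∎

### C.3 Proof of Theorem 4.1

Take $\mathcal P=\{P:\delta(P)<\infty\}$ and $\eta\le1/4$. Apply Proposition 5.3 with $s=B/\eta^4$, and then Lemma 5.4 with $a=1/\eta$ and $\gamma=1/(2n)$. The learner has at most $C_\eta(B+\log n)$ bits and risk at most $(1+C\eta)\delta(P)+C_\eta B/n$. Rescale $\eta$. ∎

### C.4 Proof of Corollary 4.2

Let $\mathcal P$ consist of the sources satisfying both hypotheses. Then $R(n)\le\varepsilon$, and the algorithm's initial predictor dominates $\mathcal P$.

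Let $M$ be the law of $n$ documents drawn successively from the algorithm's own predictions. The chain rule gives $\mathrm{KL}(P^{\otimes n}\|M)\le\Lambda$. Write $A_x$ for the final predictor, and put
$$
E_P=\{x:\mathrm{KL}(P\|A_x)\le(1+\eta)\varepsilon\}.
$$
Markov's inequality gives $P^{\otimes n}(E_P)\ge\eta/2$. Data processing gives $P^{\otimes n}(E_P)\log(1/M(E_P))\le\Lambda+\log2$. Hence $M(\cdot\mid E_P)\le KM$ with $K=e^{2(\Lambda+1)/\eta}$.

Apply Lemma 5.4 to $(A_x)$ with $\mu=M$, $a=1/\eta$, and $\gamma=\eta\min\{\varepsilon,1/2\}$. It gives $D(B)\le(1+C\eta)\varepsilon$ for some $B\le C_\eta\{\Lambda+\log(2+1/\varepsilon)\}$. We may enlarge $B$ within this bound so that $B\ge1$ and $16^{-B}\le\varepsilon$. Now apply Theorem 3.1(a) and rescale $\eta$. ∎

### C.5 Proof of Corollary 4.3

Use a learner with risk at most $2R(t)$ at each sample size $t$. Its area up to time $m$ is $O(m^{1-\alpha})$. Corollary 4.2 therefore gives risk $O(m^{-\alpha})$ from $O(m)$ documents and $O(m^{1-\alpha})$ bits. Take $m$ to be a small multiple of $\min\{n,B^{1/(1-\alpha)}\}$, rounded down. If this is zero, use $R(n,B)\le R(0)$. This proves the upper bound.

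For the lower bound, (1) gives $D(B)\ge R(m)-B/m$. Taking $m$ to be a large multiple of $B^{1/(1-\alpha)}$ yields $D(B)\gtrsim B^{-\alpha/(1-\alpha)}$. Finally, use $R(n,B)\ge\max\{R(n),D(B)\}$. ∎

## D Proofs of the Separations

### D.1 Proof of Theorem 3.2

**Upper bound.** Given an $n$-document learner $A$, use the codebook $\{\bar A_P:P\in\mathcal P\}$, which has at most $2^B$ entries. For each prior, Lemma 5.1 bounds the average risk of posterior sampling by $N/(N-n)$ times the worst-case risk of $A$. The separation argument of Section B.2, applied to encoders for this codebook, gives $R(N,B)\le\frac N{N-n}R(n)$.

**The hard family.** Let $V=2^B$, $L>k$, and $0<p<1$. Sources are indexed by $\theta\in[V]=\{1,\dots,V\}$. A document is blank with probability $1-p$. Otherwise it is a list of $L$ symbols, with $\theta$ at a uniform position and independent uniform symbols elsewhere.

A learner that has seen a list can average the $L$ sources named in it, with loss at most $p\log L$. A learner that has seen no list can predict uniform lists, with loss at most $p\log V$. Thus
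$$
R(n)\le p(1-p)^n\log V+p\log L.\tag{7}
$$

**Lower bound.** Let $Q$ be a predictor, and let $Q'$ be its law conditional on a nonblank document. Every list from $P_\theta$ contains $\theta$, so
$$
\mathrm{KL}(P_\theta\|Q)\ge-p\log Q'(\text{the list contains }\theta).
$$
These containment probabilities sum to at most $L$ over $\theta$.

Take $\theta$ uniform, and let $Z$ count the lists in the training sample. By Gibbs' inequality, the expected loss given $Z=z$ is at least $p\{H(\theta\mid S,Z=z)-\log L\}$, where $H$ now denotes entropy.

For $z=0$, the entropy is $\log V$, whatever the memory budget. In particular, $R(n)\to\infty$ as $V\to\infty$.

For $z=1$, the observed list $Y$ is uniform on $[V]^L$, and the planted position $J$ is independent of $(Y,S)$. Since $S$ has $kB$ bits, conditionally on $Z=1$ we have
$$
H(\theta\mid S)\ge H(Y_J\mid S,J)=\frac1L\sum_iH(Y_i\mid S)\ge\Big(1-\frac kL\Big)\log V.
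$$
Consequently,
$$
R(N,kB)\ge p\big\{(1-p)^N+Np(1-p)^{N-1}\big\}\Big(1-\frac kL\Big)\log V-p\log L.
$$
Divide by (7), let $V\to\infty$, and then let $L\to\infty$. This gives
$$
\Gamma(n,N)\ge(1-p)^{N-n-1}\{1+(N-1)p\}.
$$
Letting $p\uparrow1$ settles $N=n$ and $N=n+1$. For $d=N-n\ge2$, take $p=1/d$ and use $(1-1/d)^{d-1}\ge1/e$. ∎

### D.2 Proof of Proposition 3.3

Put $V=2^n$, $L=4k$, $m=4kn$, and $B=mn$. A source is specified by a table $F\in[V]^{m\times L}$ and positions $J_1,\dots,J_m\in[L]$. With probability $1/2$, the prompt is the whole table and the response is empty. Otherwise the prompt is a uniform $i\in[m]$ and the response is $F_{i,J_i}$.

Storing the $m$ responses takes $B$ bits, so $D(B)=0$. An unrestricted learner predicts a uniformly chosen entry of row $i$ once it has seen $F$, and a uniform symbol before then. Therefore
$$
R(n)\le\tfrac12\big(\log L+2^{-n}\log V\big)\le\log(4k).
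$$

Now take $F$ and $J$ uniform and independent, and consider a $(kn,kB)$-learner. Let $W$ record the type of each training document, the queried rows, and the positions $J_i$ of those rows. The data are a function of $(F,W)$, and $F$ is independent of $W$.

Given $W=w$, at least $m-kn$ rows are unqueried. Their positions $J_i$ are uniform and independent of $(F,S)$. The conditional expected loss is thus at least
$$
\frac1{2mL}\sum_{i\text{ unqueried}}\ \sum_{j=1}^LH(F_{ij}\mid S,W=w)\ \ge\ \frac{(m-kn)L-km}{2mL}\log V=\frac14\log V.
$$
This exceeds $M$ for large $n$. ∎
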